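\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\SubOpt}{\operatorname{SubOpt}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pilcb}{\widehat{\pi}_{\rm LCB}}

\title{\textbf{An Elementary Lower Bound for Policy Learning from
Human Ratings in Contextual Bandit Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

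\begin{abstract}
An offline learner can guard against poorly sampled actions by subtracting a
penalty from their average rewards. Ji, Wang, Chen, Zhao and Wang showed that
this safeguard can fail for human ratings: in their rating model, the standard
lower confidence bound (LCB) algorithm has constant suboptimality although the
data cover the optimal policy. We prove this theorem by a union bound over three
events, using only Chebyshev's inequality and the formula for the Gaussian
density. The argument also gives more. The hard instance does not depend on the
sample size, and the suboptimality can be made arbitrarily close to the whole
reward range.
\end{abstract}

\section{Introduction}

Pessimism is the usual response to incomplete data in offline decision making.
The LCB algorithm lowers the average of $m$ reward observations by a multiple of
$1/\sqrt m$, so that an action cannot win on the strength of a few lucky samples.
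The multiple is calibrated to sub-gaussian noise, and ratings supplied by people
need not have such light tails.

\citet{ji2023} model a rating as a nonlinear function of the true reward and a
Gaussian variable. Their main negative result, Theorem~1 of that paper, says
that LCB can then lose a constant fraction of the reward range at arbitrarily
large sample sizes, even with concentrability coefficient $2$. This is their
strongest separation between ratings and preferences. Their proof, the only one
we know, compares each suboptimal estimate with the random estimate of the
optimal action. It treats the difference as a Gaussian chaos and applies a tail
lower bound of \citet{latala2006}. It also needs a Chernoff bound for the sample
counts, a regularity condition on the bias, rewards tuned to the noise variance,
and separate arguments for noise of degree two and of higher degree.

In this work, we compare the estimates with one fixed number instead, namely the
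largest possible reward $R$. The pessimistic estimate of the optimal action
rarely exceeds $R$ by Chebyshev's inequality, in which the number of samples
cancels. An action observed once has an estimate above $R$ as soon as its one
Gaussian variable is large enough. None of the ingredients listed above is then
needed. The complete proof is in Appendix~\ref{app:main}. We treat this theorem
and its corollary; the other results of \citet{ji2023} are independent of them
and are not revisited.

\subsection{Related Works}

\textbf{Offline policy learning.}
\citet{rashidinejad2021} analyze LCB when only an optimal policy is covered, and
\citet{xiao2021} study it among more general index rules for sub-gaussian
bandits. Proposition~1 of \citet{rashidinejad2021} defeats the unpenalized rule
by sampling a bad action so rarely that luck determines its estimate.
\citet{ji2023} adapt this idea to LCB, with one well-sampled optimal action and
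many bad actions that are each seen at most once. Our instance is a variant of
theirs, and our contribution is mainly its analysis. For small sample sizes we
use the standard observation that a learner must guess at unvisited states, as
in the lower bounds of \citet{rajaraman2020}.

\medskip\noindent
\textbf{Heavy-tailed rewards.}
It is well known that a variance bound does not give the empirical mean
sub-gaussian deviations \citep{catoni2012}. Robust estimators have therefore been
used in online bandits \citep{bubeck2013} and in offline reinforcement learning
\citep{zhu2024}. \citet{kwa2024} exhibit a related failure of KL regularization
under heavy-tailed reward error. Our proofs use no result from the works cited
in this section.

\paragraph{Notation}
Logarithms are natural. We write $f=\Theta(g)$ if $f/g$ eventually lies between
two positive constants, which may depend on the rating model and on the
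parameters of the algorithm.

\section{Preliminaries}

\subsection{Contextual bandit}

An instance $(\cS,\cA,r,\rho)$ consists of $S$ states, $A$ actions, a reward
function $r:\cS\times\cA\to[0,R]$ with $R>0$, and a distribution $\rho$ on
states. A policy $\pi$ visits the pair $(s,a)$ with probability
$d^\pi_\rho(s,a)=\rho(s)\pi(a\mid s)$. It is optimal if it uses only
reward-maximizing actions.

\subsection{Offline policy learning}

The learner receives $n$ independent samples
$\cD=\{(s_i,a_i,\widetilde r_i)\}_{i=1}^n$. Each pair $(s_i,a_i)$ is drawn from a
sampling distribution $d$, and $\widetilde r_i$ is its rating. The loss of a
policy is
\[
  \SubOpt(\pi)=\EE_{(s,a)\sim d^\pi_\rho}\Big[\max_{a'}r(s,a')-r(s,a)\Big].
\]

\section{Human Rating Models}

In the model of \citet{ji2023}, the ratings are
\[
  \widetilde r_i=h\big(r(s_i,a_i),\epsilon_i\big),
\]
where $h$ is a fixed function. The $\epsilon_i$ are independent copies of
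$\epsilon\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, and are independent of the
sampled pairs. Put $\bar h(r)=\EE[h(r,\epsilon)]$. The model comes with a finite
bound $V^2>0$ such that $\Var(h(r,\epsilon))\le V^2$ for all $r\in[0,R]$, and it
is subject to the following conditions.

\medskip\noindent
\textbf{Condition 1.} The map $\bar h:[0,R]\to[0,R]$ is strictly increasing and
vanishes at $0$.

\medskip\noindent
\textbf{Condition 2.} Each $h(r,\cdot)$ is a polynomial of degree $q$, and the
law of $h(r,\epsilon)$ is symmetric about $\bar h(r)$.

\medskip\noindent
As in the original theorem, $q\ge2$ throughout. \citet{ji2023} impose a third
condition, on the increments of $\bar h$ and $\bar h^{-1}$, which we do not need.

\medskip\noindent
\textbf{Example of Human Rating.} They also study the non-polynomial model
\begin{equation}\label{eq:example}
  h(r,\epsilon)=r^2+r^2\epsilon|\epsilon|,\qquad R=1.
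\end{equation}
Here $\bar h(r)=r^2$, and one may take $V^2=3\sigma^4$.

\section{Results for Human Rating}

Fix a confidence level $\delta\in(0,1)$ and constants $c_b,c_V>0$, where $c_VV^2$
is the learner's estimate of the variance bound. Algorithm~\ref{alg:lcb} charges
a pair observed $m\ge1$ times the penalty
\begin{equation}\label{eq:penalty}
  b_m=c_b\sqrt{\frac{c_VV^2\log(SA/\delta)}{m}}=\frac{b_1}{\sqrt m}.
\end{equation}
Ties are broken by any fixed rule, possibly randomized, that depends only on the
state and the set of tied actions.\footnote{The pseudocode of \citet{ji2023}
divides the sum of the ratings of $(s,a)$ by $n$. Their analysis uses the usual
average, with divisor $n_{(s,a)}$, and so do we.}

\begin{algorithm}[ht]
\caption{LCB with rating data}\label{alg:lcb}
\begin{algorithmic}[1]
\STATE Count the number $n_{(s,a)}$ of samples of each pair $(s,a)$.
\STATE If $n_{(s,a)}=0$, put $\widehat r(s,a)=0$.
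\STATE Otherwise put $\widehat r(s,a)=\max\{\widetilde r(s,a)-b_{n_{(s,a)}},0\}$,
where $\widetilde r(s,a)$ is the average rating of $(s,a)$.
\RETURN a policy with $\pilcb(s)\in\arg\max_a\widehat r(s,a)$ for every $s$.
\end{algorithmic}
\end{algorithm}

\subsection{Lower Bound under Partial Coverage}

\begin{assumption}\label{as:cover}
For some optimal policy $\pi^\star$, the support of $d$ contains that of
$d^{\pi^\star}_\rho$.
\end{assumption}

The concentrability coefficient is
$C^\star=\max_{d(s,a)>0}d^{\pi^\star}_\rho(s,a)/d(s,a)$. Theorem~1 of
\citet{ji2023} asserts that there is an instance on which, for
$n\ge c(\delta,c_b,c_V,q,\sigma,R)$, a sampling distribution satisfying
Assumption~\ref{as:cover} with $C^\star=2$ gives
\begin{equation}\label{eq:target}
  \EE_\cD[\SubOpt(\pilcb)]\ge c_0R
\end{equation}
for a universal $c_0>0$. (It is printed with an equality sign and proved as a
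lower bound; see Remark~\ref{rem:reading}.) Their instance has one state and
$n^2$ actions. Ours also has one state, and it does not change with $n$.

\begin{theorem}\label{thm:main}
Let $h$ satisfy Conditions 1 and 2 with $q\ge2$, and fix
$\delta,\eta\in(0,1)$ and $c_b,c_V>0$. There are an integer $k$ and a one-state
instance with the following property. For every $n\ge2k$, some sampling
distribution satisfying Assumption~\ref{as:cover} with $C^\star=2$ gives
\[
  \PP\big[\SubOpt(\pilcb)=(1-\eta)R\big]\ge1-\eta .
\]
In particular, $\eta=1/2$ gives \eqref{eq:target} with $c_0=1/4$.
\end{theorem}

Smaller values of $\eta$ give every $c_0<1$, while no policy can lose more than
$R$. The failure is caused by the tails of the noise. With sub-gaussian noise and
a suitable $c_b$, the expected suboptimality on a fixed one-state instance with
$d(a^\star)=1/2$ at the optimal action $a^\star$ is at most $\delta R+o(1)$ as
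$n\to\infty$ \citep{xiao2021}.

\medskip\noindent
\textbf{Proof sketch}\quad
Spread about $k$ of the samples over $k^3$ suboptimal actions, so that repeats
are unlikely. One of these samples is likely to have its Gaussian variable beyond
$\sigma\sqrt{\log k}$ in a direction where $h$ grows faster than linearly. Its
rating then far exceeds the penalty $b_1=\Theta(\sqrt{\log k})$, so its
pessimistic estimate is above $R$. That of the optimal action is above $R$ with
probability at most $V^2/b_1^2$, which tends to zero.

\subsection{Lower Bound for Every Sample Size}

The threshold $2k$ depends on the rating function $h$. So does the threshold in
the proof of \citet{ji2023}, through the constants of their third condition, but
$h$ is not among the parameters listed in their statement. The next result
obtains \eqref{eq:target} with no threshold at all, so it covers that statement
also when the threshold must be uniform in $h$.

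\begin{theorem}\label{thm:all}
Let $h,\delta,c_b,c_V$ be as in Theorem~\ref{thm:main}. There is an instance on
which, for every $n\ge1$, some sampling distribution satisfying
Assumption~\ref{as:cover} with $C^\star=2$ gives
$\EE_\cD[\SubOpt(\pilcb)]\ge R/16$.
\end{theorem}

The proof adds finitely many states, most of which a small dataset misses. This
step has nothing to do with the noise, and it is used only below the threshold.
The example needs no separate construction.

\begin{corollary}\label{cor:example}
The conclusions of Theorems~\ref{thm:main} and~\ref{thm:all} hold for the
model~\eqref{eq:example}.
\end{corollary}

This contains Corollary~1 of \citet{ji2023}.

\begin{remark}\label{rem:reading}
The sampling distribution has to vary with $n$, as it does in \citet{ji2023}. If
the instance and $d$ are both fixed, the law of large numbers gives
$\widehat r(s,a)\to\bar h(r(s,a))$ on the support of $d$. Condition~1 and
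Assumption~\ref{as:cover} then force $\EE_\cD[\SubOpt(\pilcb)]\to0$.

This also allows equality in \eqref{eq:target} for large $n$. Take $\eta=1/2$,
and interpolate linearly between the distribution constructed for
Theorem~\ref{thm:main} and a fixed distribution with $d(a^\star)=1/2$. The
expected suboptimality is a polynomial in the interpolation parameter, so it
takes the value $R/4$.
\end{remark}

\section{Conclusion}

One large rating of an action observed once is enough to mislead LCB. Comparing
all estimates with the fixed level $R$ turns this observation into a short proof
of the lower bound of \citet{ji2023}. The proof shows what matters in their
model: the rating grows faster than linearly in the Gaussian variable, whereas
the penalty only compensates for linear growth.

\begin{thebibliography}{9}

\bibitem[Bubeck et~al.(2013)]{bubeck2013}
Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. (2013).
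Bandits with heavy tail.
\emph{IEEE Transactions on Information Theory}, 59(11):7711--7717.

\bibitem[Catoni(2012)]{catoni2012}
Catoni, O. (2012).
Challenging the empirical mean and empirical variance: a deviation study.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques},
48(4):1148--1185.

\bibitem[Ji et~al.(2023)]{ji2023}
Ji, X., Wang, H., Chen, M., Zhao, T., and Wang, M. (2023).
Provable benefits of policy learning from human preferences in contextual bandit
problems. arXiv:2307.12975.

\bibitem[Kwa et~al.(2024)]{kwa2024}
Kwa, T., Thomas, D., and Garriga-Alonso, A. (2024).
Catastrophic Goodhart: regularizing RLHF with KL divergence does not mitigate
heavy-tailed reward misspecification. arXiv:2407.14503.

\bibitem[Lata{\l}a(2006)]{latala2006}
Lata{\l}a, R. (2006).
Estimates of moments and tails of Gaussian chaoses.
\emph{The Annals of Probability}, 34(6):2315--2331.

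\bibitem[Rajaraman et~al.(2020)]{rajaraman2020}
Rajaraman, N., Yang, L.~F., Jiao, J., and Ramchandran, K. (2020).
Toward the fundamental limits of imitation learning.
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Rashidinejad et~al.(2021)]{rashidinejad2021}
Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., and Russell, S. (2021).
Bridging offline reinforcement learning and imitation learning: a tale of
pessimism. In \emph{Advances in Neural Information Processing Systems}.
arXiv:2103.12021.

\bibitem[Xiao et~al.(2021)]{xiao2021}
Xiao, C., Wu, Y., Lattimore, T., Dai, B., Mei, J., Li, L., Szepesv\'ari, C., and
Schuurmans, D. (2021).
On the optimality of batch policy optimization algorithms.
In \emph{International Conference on Machine Learning}. arXiv:2104.02293.

\bibitem[Zhu et~al.(2024)]{zhu2024}
Zhu, J., Wan, R., Qi, Z., Luo, S., and Shi, C. (2024).
Robust offline reinforcement learning with heavy-tailed rewards.
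In \emph{International Conference on Artificial Intelligence and Statistics}.
arXiv:2310.18715.

\end{thebibliography}

\appendix

\section{Proofs for human rating under Assumption~\ref{as:cover}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We omit the single state from the notation. Take an action $a^\star$ of reward
$R$ and $k^3+1$ actions of reward $r_0=\eta R$. Call one of the latter $a^\circ$
and the other $k^3$ \emph{rare}. For $n\ge2k$, put
\[
  d(a^\star)=\frac12,\qquad
  d(a)=\frac1{k^2n}\ \text{ for rare }a,\qquad
  d(a^\circ)=\frac12-\frac kn .
\]
Assumption~\ref{as:cover} holds with $C^\star=2$. Let
$p=\PP[h(r_0,\epsilon)>R+b_1]$, and consider three events.

\begin{itemize}
\item[$\cE_1$:] \emph{Some rare action is sampled more than once.}
A union bound gives
$\PP[\cE_1]\le k^3\binom n2(k^2n)^{-2}\le1/(2k)$.

\item[$\cE_2$:] \emph{No sample is a rare action rated above $R+b_1$.}
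The samples are independent, so
$\PP[\cE_2]=(1-kp/n)^n\le e^{-kp}$.

\item[$\cE_3$:] \emph{$\widehat r(a^\star)>R$.}
Condition on the sampled actions, and let $m$ be the number equal to $a^\star$.
Since $\bar h(R)\le R$, the event requires $m\ge1$ and
$\widetilde r(a^\star)-\bar h(R)>b_m$. By Chebyshev's inequality and
\eqref{eq:penalty}, this has conditional probability at most
$(V^2/m)/b_m^2=V^2/b_1^2$. Hence $\PP[\cE_3]\le V^2/b_1^2$.
\end{itemize}

If none of these occurs, some rare action $a$ has exactly one rating, and that
rating exceeds $R+b_1$. Then $\widehat r(a)>R\ge\widehat r(a^\star)$. Therefore
\begin{equation}\label{eq:three}
  \PP[\pilcb\text{ selects }a^\star]\le\frac1{2k}+e^{-kp}+\frac{V^2}{b_1^2}.
\end{equation}
The right side does not involve $n$, and every action other than $a^\star$ loses
$(1-\eta)R$. So it suffices to show that the right side tends to $0$ as
$k\to\infty$. Put $t=\sqrt{\log k}$. Since $SA=k^3+2$, we have $b_1=\Theta(t)$,
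and it only remains to show that $kp\to\infty$.

As $h(r_0,\cdot)$ is a polynomial of degree at least $2$, the ratio
$h(r_0,x)/|x|$ tends to $+\infty$ or $-\infty$ at each end of the real line. If
both limits were $-\infty$, the law of $h(r_0,\epsilon)$ would be bounded above
but not below, contrary to its symmetry. Replacing $\epsilon$ by $-\epsilon$ if
necessary, we may thus assume
\begin{equation}\label{eq:growth}
  h(r_0,x)/x\to+\infty\qquad\text{as }x\to+\infty .
\end{equation}
Since $R+b_1=\Theta(t)$, for large $k$ we have $h(r_0,x)>R+b_1$ for all
$x\ge\sigma t$. Bounding the standard Gaussian density from below on $[t,t+1]$
now gives
\[
  kp\ \ge\ e^{t^2}\,\PP[t\le\epsilon/\sigma\le t+1]
    \ \ge\ \frac{1}{\sqrt{2\pi}}\,e^{t^2-(t+1)^2/2}\ \longrightarrow\ \infty .
  \qedhere
\]
\end{proof}

\begin{remark}
The simplification does not rely on changing the instance. In the instance of
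\citet{ji2023}, all $n^2-1$ suboptimal actions are rare, each with sampling
probability $1/(2(n^2-1))$. The same three events then have probabilities at most
$1/8$, $e^{-np/2}$ and $V^2/b_1^2$. The last step, with $t=\sqrt{\log n}$, shows
that LCB fails there with probability at least $7/8-o(1)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
Take states $0,1,\dots,4k$, with $\rho(0)=1/2$ and $\rho(s)=1/(8k)$ for $s\ge1$.
Give each state the actions and rewards above, with $r_0=R/2$. At each state,
label the actions so that the tie-breaking rule selects $a^\star$ with
probability at most $1/2$ when all actions tie. Now $SA=(4k+1)(k^3+2)$, so
$b_1=\Theta(\sqrt{\log k})$ still holds. As before, we can fix $k$ so that the
right side of \eqref{eq:three} is at most $1/2$.

If $n<4k$, put $d(s,a^\star)=d(s,a^\circ)=\rho(s)/2$ for every $s$.
Assumption~\ref{as:cover} holds with $C^\star=2$. Each state $s\ge1$ is absent
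from the data with probability at least $1-n/(8k)\ge1/2$, and in that case all
its actions tie at $0$. So LCB errs at $s$ with probability at least $1/4$. These
states have total mass $1/2$, which gives
$\EE_\cD[\SubOpt(\pilcb)]\ge\frac12\cdot\frac14\cdot\frac R2=R/16$.

If $n\ge4k$, modify this $d$ by moving mass $1/(k^2n)$ from $(0,a^\circ)$ to each
rare action at state $0$. The total moved is $k/n\le1/4=d(0,a^\circ)$, and
$C^\star$ is unchanged. The derivation of \eqref{eq:three} used no sampling
probabilities except those of the rare actions, so it applies at state $0$. Hence
$\EE_\cD[\SubOpt(\pilcb)]\ge\frac12\cdot\frac12\cdot\frac R2=R/8$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:example}}

\begin{proof}
The two proofs use the rating model only through $\bar h(R)\le R$, the variance
bound, and \eqref{eq:growth}. For \eqref{eq:example} we have $\bar h(1)=1$ and
$\Var(h(r,\epsilon))=3r^4\sigma^4\le3\sigma^4$. Moreover,
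$h(r_0,x)/x\ge r_0^2x$ for $x>0$, which gives \eqref{eq:growth} because $r_0>0$.
\end{proof}

\end{document}
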